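# Global Maximization of a Polynomial of Concave Functions with Bounded Hessian Index

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization, over a compact convex set, of a concave function plus a polynomial $F$ of $m$ inner functions. Each inner function is affine, or is concave and enters monotonically. Suppose that $F$ has degree at most $r$ and that its Hessian has at most $k$ positive eigenvalues on a box containing the outcomes. We give a branch-and-bound algorithm that finds an $\epsilon$-global optimal solution with $O(\epsilon^{-\alpha})$ convex programs, where $\alpha$ depends only on $k$ and $r$. No product representation or nondegeneracy is assumed. The implied constant depends on $F$, $m$ and the box, and is not explicit. We also show that a fixed parametric reformulation cannot give this result. For arbitrarily large $m$, there is a polynomial of degree 10 with $k=1$ whose $\epsilon$-approximation by a maximum of concave functions needs $\Omega(\epsilon^{-(m-2)/72})$ functions, although the algorithm needs only $O(\epsilon^{-13})$ convex programs.

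**Keywords** Global optimization · Multiplicative programming · Low-rank nonconvexity · Branch-and-bound algorithms · Complexity

## 1 Introduction

### 1.1 Problem Statement

We consider the problem

$$\text{(PF)}\qquad v=\max_{x\in X}\; g(x)+F(f_1(x),\dots,f_m(x)).$$

Here $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $g,f_1,\dots,f_m$ are continuous and concave on $X$. A full-dimensional box $U\subseteq\mathbb R^m$ containing $f(X)$ is given. For $j$ in a given index set $J$, $f_j$ is affine. For $j\notin J$, $F$ is nondecreasing on $U$ in its $j$th argument.

The *index* $i(H)$ of a quadratic form $H$ is its number of positive eigenvalues. Unless stated otherwise, $F$ is a polynomial of degree at most $r$, and

$$i(\nabla^2F(y))\le k\qquad\text{for all }y\in U,\tag{1}$$

where $r\ge2$ and $k\ge1$.

### 1.2 Applications

Benson [1] introduced the generalized concave multiplicative problem of maximizing $g+\sum_{i=1}^pf_ig_i$, with positive concave factors. This is problem (PF) with $m=2p$, $r=2$ and $k=p$. More generally, a monomial has index at most one on the positive orthant, because it is log-concave there. A sum of $p$ products therefore has $k\le p$, however many factors occur.

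Taking $f(x)=x$ gives the maximization of a polynomial plus a concave function over a convex set. This includes indefinite quadratic programming.

### 1.3 Problem Classification

Problem (PF) is NP-hard already for $r=2$ and $k=1$ [2]. Linearizing $F$ on a grid solves it to accuracy $\epsilon$ with $O(\epsilon^{-m/2})$ convex programs. A central aim of multiplicative programming, and of the theory of low-rank nonconvex structures [3, 4], is to replace $m$ by a smaller measure of nonconvexity.

The usual method writes the objective as a maximum of concave functions indexed by a few parameters. The search in $\mathbb R^p$ of [1] rests on the identity

$$f_ig_i-\bigl(2u_i\sqrt{f_i}-u_i^2/g_i\bigr)=\bigl(u_i-\sqrt{f_i}\,g_i\bigr)^2/g_i.\tag{2}$$

By (2), a grid in $u$ gives $O(\epsilon^{-p/2})$ concave functions whose maximum is within $\epsilon$ of the objective. For quadratic programs, Vavasis [5] obtained the exponent $k/2$, which is intrinsic to the objective. Other approaches use the number of inner functions [6], or the dimension of a fixed subspace carrying the curvature of one part of a d.c. decomposition [7].

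This raises the question of whether the index alone shortens the search beyond the quadratic case. If $\nabla^2F$ is nonsingular throughout $U$, the answer is easy, since $F$ is then locally a concave function plus $k$ squares of linear functions. At singular points this argument fails. To our knowledge, no exponent independent of $m$ was known under (1) alone for $r\ge3$.

### 1.4 Purpose, Significance and Content

Define

$$\alpha(k,r)=\sum_{\mu=1}^{r-1}e_\mu,\qquad 
e_\mu=\begin{cases}k/2,&\mu=1,\\ k,&\mu\text{ even},\\ \dfrac{2k}{\mu}\dbinom{2k+\mu-2}{\mu-1},&\mu\ge3\text{ odd}.\end{cases}$$

Thus $\alpha(k,2)=k/2$, $\alpha(k,3)=3k/2$ and $\alpha(1,r)<3r/2$. We prove two main results.

First, for every $\alpha>\alpha(k,r)$, problem (PF) can be solved with $O(\epsilon^{-\alpha})$ convex programs (Theorem 4.1). A standard argument shows that, when the index $k$ is attained, no deterministic method based on such subproblems has exponent below $k/2$ (Proposition 4.2). In this model, therefore, *a family of polynomials of bounded degree admits a common exponent if and only if its Hessian indices are bounded*. We do not determine the best exponent for $r\ge3$.

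Second, the parametric method cannot yield this theorem. Polynomials of degree 10 and index one may need a number of parameters proportional to $m$ (Theorem 5.1). The problems that admit a short search thus form a larger class than those that admit a low-dimensional reformulation of the kind used in [1].

Our algorithm differs from rectangular branch and bound in that it merges surviving cells into long, thin simplices on which $F$ is nearly affine. The analysis borrows several ideas. Repeated rescaling of polynomials goes back to Yomdin [8], and covers by sets on which a polynomial is nearly affine are used in decoupling theory [9]. Our passage to limit sets is in the spirit of Furstenberg [10]. The flatness of the fibers of a gradient map is classical [11, 12].

Section 2 passes to the outcome space, and Sect. 3 states the algorithm. Section 4 proves the complexity bounds. Section 5 constructs the polynomials of degree 10, and Sect. 6 concludes.

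## 2 Problem Reformulation

Let $D$ be the compact convex set of pairs $(x,y)\in X\times U$ with $y_j=f_j(x)$ for $j\in J$ and $y_j\le f_j(x)$ for $j\notin J$. Put

$$h(y)=\max\{g(x)\mid (x,y)\in D\},$$

where $\max\emptyset=-\infty$. Then $h$ is concave and upper semicontinuous. Consider

$$\text{(P1)}\qquad\max_{y\in U}\;F(y)+h(y).$$

**Lemma 2.1** *Problem* (P1) *has optimal value $v$. If $y$ is $\epsilon$-optimal for* (P1) *and $x$ attains $h(y)$, then $x$ is $\epsilon$-optimal for* (PF).

*Proof* We have $(x,f(x))\in D$ for all $x\in X$, and $F(y)\le F(f(x))$ for all $(x,y)\in D$. ∎

For a simplex $T\subseteq U$ and an affine function $\ell$, maximizing $\ell+h$ over $T$ is the convex program

$$\text{CP}(T,\ell)\qquad\max\{g(x)+\ell(y)\mid(x,y)\in D,\ y\in T\}.$$

For a compact convex set $K$, let

$$\omega(K)=\omega(F,K)=\min_{\ell\text{ affine}}\ \max_K|F-\ell|.$$

**Lemma 2.2** *There is a constant $c_0=c_0(m,r)\ge1$ with the following properties.*

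(i) *Every compact convex $K\subseteq\mathbb R^m$ lies in a simplex $\Delta(K)$ of the same dimension such that $\Delta(K)-\Delta(K)\subseteq(m+2)(K-K)$ and $\omega(\Delta(K))\le c_0\,\omega(K)$.*

(ii) *Let $S$ be an $m$-simplex and let $\ell$ attain $\omega(S)$. If $y,y'\in S$ and $y-y'\in\theta(S-S)$, then $|(F-\ell)(y)-(F-\ell)(y')|\le c_0\theta\,\omega(S)$.*

*Proof* (i) Take a simplex of maximal volume in $K$. The barycentric coordinates of points of $K$ are at least $-1$. Hence its dilation by $\dim K+2$ about its centroid contains $K$, and we take this dilation as $\Delta(K)$. A univariate polynomial of degree at most $r$ is bounded on $[0,m+2]$ by a constant times its maximum modulus on $[0,1]$. Apply this on each ray from the centroid.

(ii) By affine invariance, we may take $S$ to be the standard simplex. The claim then follows from the equivalence of norms on polynomials of degree at most $r$. ∎

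## 3 Algorithm

The algorithm has a branching process, a bounding process and a merging process. The first two locate the maximizers within the current simplex. The third covers them by new simplices whose total size, measured by $\omega^\alpha$, is at most half that of the current one. The new simplices may overlap and need not have small diameter.

### 3.1 Branch-and-Bound Algorithm

*Initialization.* Choose $\epsilon>0$ and a rational $\alpha>\alpha(k,r)$. Triangulate $U$ and place the resulting $m$-simplices on a list.

*Iteration.*

(i) If the list is empty, return the recorded point with the largest value of $F+h$. Otherwise remove a simplex $S$, and compute $\omega=\omega(S)$ and an affine $\ell$ attaining it.

(ii) If $\omega\le\epsilon/2$, solve CP$(S,\ell)$, record its solution if it is feasible, and go to (i). Otherwise set $q=1$.

(iii) Divide $S$ into $(mq)^m$ simplices $T$ with $T-T\subseteq q^{-1}(S-S)$, using the standard edgewise subdivision. Solve each CP$(T,\ell)$. Discard the infeasible cells, and record the solutions $y_T$ of the others.

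(iv) Let LB be the largest of the values $(F+h)(y_T)$. Let $A$ be the union of the cells with
$$(F+h)(y_T)+c_0\omega/q\ge\mathrm{LB}.$$

(v) If $A$ can be covered by at most $q$ full-dimensional simplices $S_i\subseteq S$ with $\sum_i\omega(S_i)^\alpha\le\omega^\alpha/2$, add them to the list and go to (i). Otherwise increase $q$ by one and go to (iii).

If no cell is feasible, then $A$ is empty and nothing is added in step (v).

## 4 Convergence and Computational Considerations

**Theorem 4.1** *Let $F$ be a polynomial of degree at most $r$ satisfying* (1). *The algorithm returns an $\epsilon$-global optimal solution of* (P1) *after solving at most*

$$C\sum_S\bigl(1+\omega(S)/\epsilon\bigr)^\alpha$$

*convex programs. The sum is over the initial simplices, and $C$ depends only on $m,k,r$ and $\alpha$.*

The proof uses the fact that $F$ nearly satisfies Jensen's inequality on any set of nearly optimal points. We split such a set into few parts, on each of which one more derivative of $F$ is negligible. After $r$ such steps, $F$ is nearly affine on each part. A compactness argument allows each step to be carried out with exact, rather than approximate, conditions.

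We shall use repeatedly that an upper bound on the index is preserved under limits and under restriction to subspaces.

### 4.1 Admissible Sets

**Definition 4.1** Let $S$ be a simplex and $\mu\ge1$. A set $A\subseteq S$ is *$(\mu,\epsilon)$-admissible on $S$* if

$$F\Bigl(\sum\lambda_ia_i\Bigr)\le\sum\lambda_iF(a_i)+\epsilon\tag{3}$$

for all convex combinations of points $a_i\in A$ and if, when $\mu\ge2$, some affine $\ell$ satisfies

$$|D^j(F-\ell)(a)[z,\dots,z]|\le\epsilon\qquad(a\in A,\ z\in S-S,\ 0\le j<\mu).\tag{4}$$

If $S'\subseteq S$ is a simplex, then $A\cap S'$ is $(\mu,\epsilon)$-admissible on $S'$.

Fix $k$ and $r$. The following three statements refer to all dimensions $m$, all $m$-simplices $S$, and all polynomials of degree at most $r$ and index at most $k$ on $S$.

- $\mathrm N(\mu,\alpha)$: Every $(\mu,0)$-admissible set has countable covers by compact convex sets $K_i$ with $\sum\omega(K_i)^\alpha$ arbitrarily small.
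- $\mathrm M(\mu,\alpha)$: For each $m$ there is $\eta\in(0,1)$ such that every $(\mu,\eta\,\omega(S))$-admissible set is covered by at most $1/\eta$ full-dimensional simplices $S_i\subseteq S$ with $\sum\omega(S_i)^\alpha\le\omega(S)^\alpha/2$.
- $\mathrm C(\mu,\alpha)$: For each $m$ there is $C$ such that, for $\epsilon>0$, every $(\mu,\epsilon)$-admissible set is covered by at most $C(1+\omega(S)/\epsilon)^\alpha$ compact convex sets with $\omega\le C\epsilon$.

**Lemma 4.1** *For $\alpha>0$, $\mathrm N(\mu,\alpha)$ implies $\mathrm M(\mu,\alpha)$, and $\mathrm M(\mu,\alpha)$ implies $\mathrm C(\mu,\alpha)$.*

*Proof* Assume $\mathrm N(\mu,\alpha)$, and suppose that $\mathrm M(\mu,\alpha)$ fails in dimension $m$. Take counterexamples $(F_\nu,A_\nu)$ for a sequence $\eta_\nu\to0$. By affine invariance, the simplex $S$ may be taken to be fixed. We have $\omega(F_\nu,S)>0$, since otherwise $S$ itself would be a valid cover. Subtracting an affine function and scaling, we may assume that $\max_S|F_\nu|=\omega(F_\nu,S)=1$. The sets $A_\nu$ are nonempty and may be taken closed.

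Pass to a subsequence along which $F_\nu\to F$ and $A_\nu\to A$ in the Hausdorff metric. If $\mu\ge2$, the affine functions in (4) are bounded, by the cases $j=0,1$, so we may assume that they converge too. Then $F$ has index at most $k$ on $S$, and $A$ is $(\mu,0)$-admissible.

Given $\gamma>0$, cover $A$ by sets $K_i$ with $\sum\omega(F,K_i)^\alpha<\gamma$. After enlarging them slightly, we may assume that their interiors cover $A$. Keep a finite subcover whose interiors all meet $A$. Each $\Delta(K_i)\cap S$ is a full-dimensional polytope with at most $2m+2$ facets. It can therefore be triangulated with a number of simplices bounded in terms of $m$. By Lemma 2.2(i), for small $\gamma$ the resulting simplices satisfy $\sum\omega(F,S_i)^\alpha<1/2$. For large $\nu$, they cover $A_\nu$, number at most $1/\eta_\nu$, and satisfy the same inequality for $F_\nu$. This is a contradiction.

For the second implication, apply $\mathrm M(\mu,\alpha)$ recursively to every simplex $S'$ with $\eta\,\omega(S')\ge\epsilon$. The sum of $\omega^\alpha$ over all generations is at most $2\omega(S)^\alpha$. Hence at most $2(\omega(S)/\epsilon)^\alpha$ simplices are replaced. Each has at most $1/\eta$ successors, and the terminal simplices have $\omega<\epsilon/\eta$. ∎

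### 4.2 Raising the Order of Vanishing

Every semialgebraic set is a finite union of connected semialgebraic analytic manifolds. In such a manifold, the complement of a dense open semialgebraic subset has smaller dimension [13, Sects. 2.8–2.9]. By repeatedly removing the sets where ranks drop, we may therefore arrange that finitely many given polynomial maps have constant rank on each manifold. We call these manifolds *strata*.

In this subsection, $C$ and $c$ denote positive constants that may depend on the functions and neighborhoods involved.

**Lemma 4.2** *Let $a$ and $\zeta$ be smooth maps from a manifold to $\mathbb R^m$ such that the form $\langle\zeta,da\rangle$ is closed. Suppose that $\zeta$ has constant rank near a given point. Then there are coordinates $(s,u)$, centered at that point and ranging over a product of balls, such that $\zeta=\zeta(s)$, $D\zeta(s)$ is uniformly injective, and*

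$$\bigl|D\zeta(s)^T\bigl(a(s',u')-a(s,u)\bigr)\bigr|\le C|s'-s|.\tag{5}$$

*Proof* The constant rank theorem gives the coordinates. Closedness gives $\langle\partial_{s_i}\zeta,\partial_{u_j}a\rangle=\langle\partial_{u_j}\zeta,\partial_{s_i}a\rangle=0$. Hence $D\zeta(s)^Ta(s,u)$ does not depend on $u$, and (5) follows. ∎

For a polynomial $G$, write $E_G(a,b)=G(b)-G(a)-\langle\nabla G(a),b-a\rangle$.

**Lemma 4.3** *Let $\nabla G$ have constant rank on a manifold $Y\subseteq\mathbb R^m$, let $a_0\in Y$, and let $i(\nabla^2G(a_0))\le j$. Take the coordinates of Lemma 4.2 for $\zeta=\nabla G|_Y$. On some neighborhood of $a_0$ in $Y$ there is a bounded map $\phi$ into $\mathbb R^j$ with*

$$E_G(a,b)\le|\phi(b)-\phi(a)|^2-c|s(b)-s(a)|^2.$$

*Proof* Let $H=\nabla^2G(a_0)$ and $L=\partial_sa(0,0)$. Then $HL=D\zeta(0)$ is injective. Let $a$ and $b$ have coordinates $(s,u)$ and $(s+\sigma,u')$. Integrate $\langle\zeta-\zeta(s),da\rangle$ from $(s,u)$ to $(s,u')$, and then to $(s+\sigma,u')$. The first segment contributes zero. The second gives

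$$E_G(a,b)=\tfrac12\langle HL\sigma,L\sigma\rangle+o(|\sigma|^2),$$

uniformly as the neighborhood shrinks. Let $\Pi$ be the projection onto the positive eigenspace of $H$. Diagonalizing $H$ shows that $\frac12\langle Hz,z\rangle\le C|\Pi z|^2-c|Hz|^2$ for all $z$. Since $HL$ is injective, the negative term absorbs the error. Take $\phi=\sqrt C\,\Pi Ls$. ∎

The next result is the main step. Put $e_r=0$, and for a given $\mu$ write

$$P_a(z)=D^\mu F(a)[z,\dots,z]/\mu!.$$

**Proposition 4.1** *Let $1\le\mu\le r$, and let $F$ have degree at most $r$ and index at most $k$ on the interior $\Omega$ of a polytope in $\mathbb R^m$. Let $A\subseteq\Omega$ affinely span $\mathbb R^m$ and satisfy* (3) *with $\epsilon=0$. If $\mu\ge2$, assume that $D^jF=0$ on $A$ for $0\le j<\mu$.*

*Then $A$ is a countable union of sets $A'$, each with a constant $C$, such that the following holds. For every $\epsilon\in(0,1)$, $A'$ is a union of at most $C\epsilon^{-e_\mu}$ sets $B$ for which, whenever $a,b\in B$ and $z\in\operatorname{conv}(B-B)$,*

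$$|\langle\nabla F(b)-\nabla F(a),z\rangle|\le C\epsilon\quad(\mu=1),\qquad\qquad|P_a(z)|\le C\epsilon\quad(\mu\ge2).\tag{6}$$

*Proof* Every open cover of a stratum has a countable subcover, so we may work locally on strata.

*Case 1: $\mu=1$.* Apply (3) to two points, and let one weight tend to zero. This gives $E_F(a,b)\ge0$ on $A\times A$. Stratify $\Omega$ for the map $\nabla F$, and let $A'$ be the part of $A$ in one neighborhood from Lemma 4.3. Then $|s(b)-s(a)|\le C|\phi(b)-\phi(a)|$ on $A'$, where $\phi$ maps into $\mathbb R^k$.

For $0<\delta<1$, it follows that $A'$ splits into at most $C\delta^{-k}$ sets $B$ on which $s$ varies by at most $\delta$. For $a,b\in B$,

$$\nabla F(b)-\nabla F(a)=D\zeta(s(a))\,(s(b)-s(a))+O(\delta^2).$$

By (5), $|D\zeta(s(a))^Tz|\le C\delta$ for $z\in\operatorname{conv}(B-B)$. Taking $\delta=\sqrt\epsilon$ gives (6).

*Case 2: $\mu=r$.* Here $P_a=P$ is independent of $a$, and $F(y)=P(y-a)$ for every $a\in A$. Thus $P$ has period $b-a$ for all $a,b\in A$. A periodic polynomial is constant in the direction of its period. Hence $P$ vanishes on the span of $A-A$, and we take $B=A$.

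*Preliminaries for $2\le\mu<r$.* Let $Z\supseteq A$ be the semialgebraic set of points of $\Omega$ at which $D^jF=0$ for all $j<\mu$. For $z\in\mathbb R^m$, put

$$G_z(y)=D^{\mu-1}F(y)[z,\dots,z]/(\mu-1)!.$$

For $a\in Z$ we have $G_z(a)=0$ and $\nabla G_z(a)=\nabla P_a(z)$. Moreover,

$$\nabla^2F(a+tz)=t^{\mu-2}\bigl(H_0+tH_1+O(t^2)\bigr),\qquad H_0=\nabla^2P_a(z),\quad H_1=\nabla^2G_z(a).$$

Let $N=\ker H_0$. Take a subspace on which $H_0$ is positive definite, and a subspace of $N$ on which $H_1$ is positive definite. On their sum, $H_0+tH_1+O(t^2)$ has positive definite diagonal blocks of orders $1$ and $t$, and off-diagonal blocks $O(t)$. It is therefore positive definite for small $t>0$. This gives the first of the inequalities

$$i(H_0)+i(H_1|_N)\le k,\qquad i\bigl((-1)^\mu H_0\bigr)+i\bigl((-1)^{\mu-1}H_1|_N\bigr)\le k.\tag{7}$$

The second follows on replacing $z$ by $-z$.

*Case 3: $\mu<r$ is even.* By (7), the form $H_1|_N$ has rank at most $2k$. For a stratum $Y$ of $Z$, consider the map $\zeta(a,z)=\nabla P_a(z)$ on $Y\times\mathbb R^m$. The ranks of $\zeta$ and $H_0$ are locally constant on a dense open semialgebraic set, whose projection is dense and open in $Y$. After refining the strata, we may assume that every $a_0\in Y$ has a point $(a_0,z_0)$ near which both ranks are constant.

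Since $G_z$ vanishes on $Y$, we have $\langle\zeta,da\rangle=0$. Thus Lemma 4.2 applies at $(a_0,z_0)$. Let $V(s)=\ker D\zeta(s)^T$. In the original variables, the derivative of $\zeta$ is

$$(\dot a,\dot z)\mapsto H_1\dot a+H_0\dot z.$$

Hence $V(s)\subseteq N$ at every point with first coordinate $s$.

We claim that $\nabla P_a=0$ on $N$. Apply Lemma 4.2 to the identity map and $\nabla P_a$. The local fiber of $\nabla P_a$ through $z$ lies in $z+N$ and has the same dimension. Therefore $\nabla P_a(z+ty)=\nabla P_a(z)$ for $y\in N$, identically in $t$. The coefficient of $t^{\mu-1}$ gives $\nabla P_a(y)=0$, as claimed. By Euler's identity, also $P_a(y)=0$. It follows that, for $y$ in a bounded set,

$$|P_a(y)|\le C\operatorname{dist}(y,V(s))^2.\tag{8}$$

Next, differentiating $D^{\mu-1}F=0$ along $Y$ shows that $T_{a_0}Y\subseteq N$. The tangent vectors $\dot a$ with $H_1\dot a\in N^\perp=\operatorname{range}H_0$ form a subspace of codimension at most $2k$. Each of them extends to a vector $(\dot a,\dot z)$ in the kernel of the derivative of $\zeta$, which is the space of $u$-directions.

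We can therefore choose a linear subspace of the $(s,u)$-space, spanned by $u$-directions and at most $2k$ other vectors, on which the map $a$ is a local diffeomorphism onto $Y$. Its inverse assigns to each point near $a_0$ a value of $s$ in a fixed subspace of dimension at most $2k$. Split this neighborhood into at most $C\delta^{-2k}$ sets $B$ on which $s$ varies by at most $\delta$. By (5), every vector in $\operatorname{conv}(B-B)$ is within $C\delta$ of $V(s(a))$, for each $a\in B$. Now (8), with $\delta=\sqrt\epsilon$, gives (6).

*Case 4: $3\le\mu<r$ is odd.* Adding the inequalities (7) gives $\operatorname{rank}H_0+2i(H_1|_N)\le2k$. Since $i(H_1)\le\operatorname{rank}H_0+i(H_1|_N)$, we obtain

$$\operatorname{rank}\nabla^2P_a(z)\le2k,\qquad i(\nabla^2G_z(a))\le2k\qquad(a\in Z,\ z\in\mathbb R^m).\tag{9}$$

Fix $a\in A$. Let $W$ be the span of all gradients of $P_a$, and let $\pi_a$ be the orthogonal projection onto $W$. Then $P_a=P_a\circ\pi_a$. We first show that

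$$\dim W\le w:=\binom{2k+\mu-2}{\mu-1}.$$

Suppose that $P_a\ne0$. Choose $z$ such that $\nabla^2P_a(z)$ has maximal rank and $\nabla P_a(z)\ne0$. By Euler's identity, $z\notin N$. So $N$ has a complement $L$ containing $z$, and $\dim L\le2k$ by (9). By the constant rank theorem, $\nabla P_a(L)$ contains the image of a neighborhood of $z$. It therefore spans $W$. But $\nabla P_a|_L$ is homogeneous of degree $\mu-1$, and so has at most $w$ coefficient vectors. This proves the bound.

We next show that there are rational vectors $z_1,\dots,z_{2w}$ and a positive integer $\Lambda$ such that

$$|\pi_a(b-a)|\le\Lambda\max_iE_{G_{z_i}}(a,b)\qquad\text{for all }b\in A.\tag{10}$$

Note that $E_{G_z}(a,b)=-\langle\nabla P_a(z),b-a\rangle$. Thus (10) is trivial if $W=\{0\}$. Otherwise, let $\Gamma\subseteq W$ be the closed convex cone generated by $\pi_a(A-a)$. It has nonempty interior in $W$, because $A$ affinely spans $\mathbb R^m$. By (3), $F\le0$ on $\operatorname{conv}A$. Taking leading terms at $a$ gives $P_a\le0$ on $\Gamma$.

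Suppose that $y\in\Gamma$ satisfies $\langle\nabla P_a(z),y\rangle\ge0$ for all $z$. For $z\in\Gamma$, the polynomial $t\mapsto P_a(z+ty)$ is then nondecreasing and bounded above on $[0,\infty)$. Hence it is constant. So $\langle\nabla P_a,y\rangle$ vanishes on $\Gamma$, and thus identically. Since $y\in W$, this forces $y=0$.

It follows that the vectors $\nabla P_a(z)$ with $z$ rational, together with the dual cone of $\Gamma$ in $W$, positively span $W$. By Steinitz's theorem, a set that positively spans $W$ contains at most $2\dim W$ vectors that do so [14]. Every nonzero $y\in\Gamma$ has a negative inner product with one of these vectors, and that vector cannot belong to the dual cone. Hence there are rational $z_1,\dots,z_{2w}$, repetitions allowed, with

$$\max_i\,\bigl(-\langle\nabla P_a(z_i),y\rangle\bigr)>0\qquad(0\ne y\in\Gamma).$$

Compactness of the set of unit vectors in $\Gamma$ now gives (10).

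There are only countably many tuples $(z_1,\dots,z_{2w},\Lambda)$. We may therefore restrict attention to the points $a$ sharing one tuple. Stratify $Z$ for the maps $\nabla G_{z_i}$. By (9), (10) and Lemma 4.3, locally on each stratum these points satisfy

$$|\pi_a(b-a)|\le\Lambda|\phi(b)-\phi(a)|^2,$$

where $\phi$ is a bounded map into $\mathbb R^{4kw}$. Split them into at most $C\delta^{-4kw}$ sets $B$ on which $\phi$ varies by at most $\delta$. For $a\in B$ and $z\in\operatorname{conv}(B-B)$, we have $|\pi_az|\le C\delta^2$, and so $|P_a(z)|\le C\delta^{2\mu}$. Taking $\delta=\epsilon^{1/(2\mu)}$ gives (6), with at most $C\epsilon^{-2kw/\mu}=C\epsilon^{-e_\mu}$ sets. ∎

### 4.3 Proof of the Complexity Bound

**Lemma 4.4** *Let $1\le\mu\le r$ and $\beta\ge0$. Then $\mathrm C(\mu+1,\beta)$ implies $\mathrm N(\mu,\alpha)$ for every $\alpha>\beta+e_\mu$.*

*Proof* Let $A$ be $(\mu,0)$-admissible on $S$. The covering property in $\mathrm N(\mu,\alpha)$ is preserved under countable unions and is trivial for single points. We may thus assume that $A$ lies in the relative interior of one face of $S$. Restrict $F$ to the affine hull of $A$, and let $\Omega$ be the intersection of that hull with the open face. If $\mu\ge2$, subtract the affine function in (4). Proposition 4.1 now applies.

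Consider one of its sets $A'$. After a further countable subdivision, we may assume that $(m+2)\operatorname{diam}A'<\operatorname{dist}(A',\partial\Omega)$. For each nonempty part $B$, the simplex $S_B=\Delta(\overline{\operatorname{conv}}\,B)$ then lies in $\Omega$.

We claim that $B$ is $(\mu+1,C\epsilon)$-admissible on $S_B$. For $\mu\ge2$, this follows from (6) and Lemma 2.2(i). For $\mu=1$, let $\ell$ be the tangent function of $F$ at a point $a\in B$. Then (6) gives (4) for $j=1$. For $j=0$ and $b\in B$, we have

$$0\le(F-\ell)(b)\le E_F(a,b)+E_F(b,a)=\langle\nabla F(b)-\nabla F(a),b-a\rangle\le C\epsilon.$$

Apply $\mathrm C(\mu+1,\beta)$ in the affine hull of each $B$, noting that $\omega(S_B)\le\omega(S)$. This covers $A'$ by at most $C\epsilon^{-e_\mu-\beta}$ compact convex sets with $\omega\le C\epsilon$. The sum of their values of $\omega^\alpha$ tends to zero with $\epsilon$. ∎

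*Proof of Theorem 4.1* If $S$ contains a nonempty $(r+1,\epsilon)$-admissible set, Taylor's formula gives $\omega(S)\le3\epsilon$. Hence $\mathrm C(r+1,0)$ holds. Apply Lemmas 4.4 and 4.1 for $\mu=r,r-1,\dots,1$. This proves $\mathrm M(1,\alpha)$ for every $\alpha>\alpha(k,r)$. Let $\eta$ be the corresponding constant.

Consider step (iv). Put $\theta=c_0\omega/q$, and let $v_S$ be the maximum of $F+h$ on $S$. By Lemma 2.2(ii), $(F+h)(y_T)+\theta$ is an upper bound for $F+h$ on $T$. Therefore $A$ contains every maximizer on $S$, and $(F+h)(y_T)\ge v_S-2\theta$ for each retained cell. For convex combinations of these points, concavity of $h$ gives

$$F\Bigl(\sum\lambda_Ty_T\Bigr)\le v_S-\sum\lambda_Th(y_T)\le\sum\lambda_TF(y_T)+2\theta.$$

Now take an arbitrary convex combination of points of $A$, and replace each point by the point $y_T$ of its cell. This changes $F-\ell$ by at most $\theta$ at each point and at the combination. Thus $A$ is $(1,4\theta)$-admissible.

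By $\mathrm M(1,\alpha)$, step (v) succeeds at the latest when $q=\lceil4c_0/\eta\rceil$. Each simplex therefore requires a bounded number of convex programs and has a bounded number of successors. Over an initial simplex $S$ and all its descendants, $\omega^\alpha$ sums to at most $2\omega(S)^\alpha$. So at most $2(2\omega(S)/\epsilon)^\alpha$ of them reach step (iii). This proves finiteness and the stated count.

Finally, a global maximizer is passed from each simplex containing it to a successor, until it lies in a simplex treated in step (ii). The point recorded there has value at least $v-2\omega\ge v-\epsilon$. ∎

### 4.4 Further Considerations

We first show that the exponent must grow with the index. The argument is the usual hidden-bump construction [15].

**Proposition 4.2** *Suppose that $i(\nabla^2F(y))=k$ for some $y\in U$. Consider a deterministic algorithm that learns about $g$ only by choosing a continuous concave function $\varphi$ on a compact convex set $K\subseteq U$, and receiving a maximizer of $g(x)+\varphi(y)$ over $(x,y)\in D$, $y\in K$, with its value. If it solves every instance of* (PF) *with this $F$ to accuracy $\epsilon$, then it needs $\Omega(\epsilon^{-k/2})$ subproblems in the worst case.*

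*Proof* There is a $k$-dimensional disc $X\subseteq U$ along which $\nabla^2F\succeq2\gamma I$, for some $\gamma>0$. Take $f(x)=x$. On $X$, choose $\Omega(\epsilon^{-k/2})$ smooth bumps $\beta_j$ of height $2\epsilon$, with disjoint closed supports and $\nabla^2\beta_j\preceq\gamma I$. The functions $g_0=-F$ and $g_j=-F+\beta_j$ are strictly concave on $X$.

Run the algorithm on $g_0$. A subproblem solution outside the support of $\beta_j$ is a local solution for $g_j$, and hence the unique global one. If all the answers and the output miss that support, the run on $g_j$ is identical and its output is not $\epsilon$-optimal. So every support contains an answer or the output. ∎

Second, Theorem 4.1 has a consequence for outer functions that are not polynomials.

**Corollary 4.1** *Let $F$ be of class $C^{r+1}$ near $U$ and satisfy* (1). *Then* (PF) *can be solved with $O(\epsilon^{-\beta})$ convex programs for every $\beta>\alpha(k,r)+m/(r+1)$. If $F$ is of class $C^\infty$, one may take $\beta=O_k(m^{1-1/(2k)})$.*

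*Proof* Divide $U$ into $O(\delta^{-m})$ simplices of diameter at most $\delta$. On each, take the Taylor polynomial of degree $r$ at a vertex $y_0$, and subtract $C\delta^{r-1}|y-y_0|^2$. For a suitable $C$, the result has Hessian $\preceq\nabla^2F$ on the simplex, and so has index at most $k$ there. It differs from $F$ by $O(\delta^{r+1})$. Choose $\delta$ to be a small multiple of $\epsilon^{1/(r+1)}$, and run the algorithm for (P1) on each simplex with tolerance $\epsilon/2$. The proof of Theorem 4.1 applies, since it does not use monotonicity.

For the last claim, note that $\alpha(k,r)=O_k(r^{2k-1})$, and take $r=1+\lceil m^{1/(2k)}\rceil$. ∎

Third, once the retained cells are known, step (v) involves only $F$. It is a problem in the first-order theory of the real numbers, of size bounded independently of $n$ and $\epsilon$, and can be solved by quantifier elimination [13]. The algorithm does not need to know $\eta$. However, our bound on $q$ comes from compactness, so Theorem 4.1 gives no running time polynomial in $m$.

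## 5 Sample Problem

We now exhibit polynomials to which Theorem 4.1 applies with a fixed exponent, but which have no low-dimensional parametric reformulation.

Fix $d\ge1$, and let $m=3d+2$. Let $U$ be the box of points $(\xi,\tau,\sigma)$ with

$$\xi=(a_i,b_i,c_i)_{i=1}^d\in[0,1]^{3d},\qquad\tau\in[0,1],\qquad\sigma\in[0,3d].$$

Put

$$t=\sigma-|\xi|^2,\qquad w=(b_i-a_i^2,\ c_i-a_ib_i)_{i=1}^d,\qquad Q(\xi)=\sum_{i=1}^d(4a_ic_i-3b_i^2).$$

For a large constant $M=M(d)$, define the polynomial of degree 10

$$F=\tau^7Q-\tau^6|w|^2+Mt\tau^4|w|^2+M^2t(\tau^8+t^2)-M^3\tau^2.\tag{11}$$

Adding a linear function makes $F$ increasing in every variable on $U$, and affects none of the following conclusions.

**Theorem 5.1** *For sufficiently large $M$, the polynomial* (11) *has the following properties.*

(i) *Its Hessian has at most one positive eigenvalue at every point of $U$. Every problem* (PF) *with this $F$ can be solved with $O(\epsilon^{-13})$ convex programs.*

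(ii) *If concave functions $\varphi_1,\dots,\varphi_N:U\to[-\infty,\infty)$ satisfy $|F-\max_j\varphi_j|\le\epsilon$ on $U$, then $N=\Omega(\epsilon^{-d/24})$ as $\epsilon\to0$.*

*Proof* (i) Regard (11) as a function $\Phi(\xi,\tau,t)$ of independent variables, and let

$$R=\Phi_t=M\tau^4|w|^2+M^2(\tau^8+3t^2)\ge0.$$

Dots denote derivatives in a direction $(\dot\xi,\dot\tau,\dot\sigma)$. On the hyperplane of directions with $\dot t=0$, the second derivative of $F$ equals

$$\Phi_{\xi\xi}[\dot\xi,\dot\xi]+2\langle\Phi_{\xi\tau},\dot\xi\rangle\dot\tau+\Phi_{\tau\tau}\dot\tau^2-2R|\dot\xi|^2.\tag{12}$$

It suffices to show that (12) is nonpositive. In this part, $C$ depends only on $d$.

In each block, with $w_1=b-a^2$ and $w_2=c-ab$, we have

$$4\dot a\dot c-3\dot b^2=4w_1\dot a^2+4\dot a\dot w_2-8a\dot a\dot w_1-3\dot w_1^2.$$

Hence $Q(\dot\xi)\le C(|w||\dot\xi|^2+|\dot\xi||\dot w|)$. Completing the square in $|\dot w|$ gives

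$$\begin{aligned}
\Phi_{\xi\xi}[\dot\xi,\dot\xi]&\le2\tau^7Q(\dot\xi)-2\tau^6|\dot w|^2+C\bigl(\tau^6|w|+M|t|\tau^4\bigr)|\dot\xi|^2\\
&\le C\bigl(\tau^8+\tau^6|w|+M|t|\tau^4\bigr)|\dot\xi|^2\le(C/M)R|\dot\xi|^2.
\end{aligned}$$

The last step uses $2\tau^6|w|\le\tau^8+\tau^4|w|^2$ and $2|t|\tau^4\le t^2+\tau^8$. Also,

$$|\Phi_{\xi\tau}|\le C(\tau^4+M|t|)\le C\sqrt R,\qquad\Phi_{\tau\tau}\le CM^2-2M^3.$$

Therefore (12) is at most

$$(C/M-1)R|\dot\xi|^2+(CM^2-2M^3)\dot\tau^2,$$

which is nonpositive for large $M$. The count of convex programs follows from Theorem 4.1, since $\alpha(1,10)=12.5$.

(ii) Let $\tau=\epsilon^{1/12}$. For $s\in[0,1]^d$, let $y(s)$ be the point with this value of $\tau$, with $(a_i,b_i,c_i)=(s_i,s_i^2,s_i^3)$, and with $\sigma=|\xi|^2$. At these points, $w=0$ and $t=0$.

Let $\rho=\|s'-s\|_\infty>0$, and let $\xi,\xi'$ be the $\xi$-components of $y(s),y(s')$. Direct expansion gives

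$$Q(\xi'-\xi)=\sum_i(s_i'-s_i)^4\ge\rho^4.$$

Let $y=(1-\theta)y(s)+\theta y(s')$ and $\lambda=\theta(1-\theta)$. At $y$, the function $Q$ lies below its chord by $\lambda Q(\xi'-\xi)$. Since $t$ and $w$ are quadratic and vanish at both endpoints, they are $O(\lambda\rho^2)$ at $y$. If $\theta$ is chosen so that $\lambda\rho^2=\tau^4$, then (11) gives

$$F(y)-(1-\theta)F(y(s))-\theta F(y(s'))\le-\tau^{11}\rho^2+C_1\tau^{12},\tag{13}$$

where $C_1$ depends only on $d$ and $M$.

Let $s$ range over a grid of spacing $\sqrt{(C_1+3)\tau}$. For small $\tau$, the required $\theta\in(0,1)$ exists for every pair of distinct grid points, and the right side of (13) is at most $-3\epsilon$. If one $\varphi_j$ attained the maximum at both $y(s)$ and $y(s')$, its concavity would make the left side at least $-2\epsilon$. Distinct grid points therefore need distinct functions. The grid has $\Omega(\tau^{-d/2})=\Omega(\epsilon^{-d/24})$ points. ∎

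**Corollary 5.1** *Let $F$ be as in Theorem 5.1. Suppose that $F(y)=\max_{u\in H}\varphi(u,y)$ on $U$, where $H\subseteq\mathbb R^p$ is bounded and $\varphi$ is concave in $y$ and uniformly Lipschitz in $u$. Then $p\ge d/24$. If $F$ is a concave function plus $p$ products of pairs of positive continuous concave functions on $U$, then $p\ge d/12$.*

*Proof* In the first case, a net in $H$ gives an $\epsilon$-approximation by $O(\epsilon^{-p})$ concave functions. In the second, identity (2) gives one by $O(\epsilon^{-p/2})$ concave functions. Apply Theorem 5.1(ii). ∎

## 6 Concluding Remarks

For polynomial outer functions of bounded degree on a box, a bound on the Hessian index is necessary and sufficient for a bound on the exponent of the number of convex subproblems. Low-dimensional reformulations, such as the one in [1], account for only part of this class. For the polynomials of Sect. 5, the exponent of every fixed approximation by concave functions grows linearly with $m$, while an adaptive search has exponent at most 13.

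Three questions remain open. The best exponent lies between $k/2$ and $\alpha(k,r)$, and we do not know whether it must depend on $r$. We have no explicit bound for the constant in Theorem 4.1. Finally, inequality (7) uses condition (1) on both sides of a point within a face of a polytope. Our proof therefore does not cover the case in which (1) holds only on a convex body with curved boundary.
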